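# Deconvolution kernel distribution estimators defined by stochastic approximation when the scale of the Laplace errors varies

Claude

*Autonomous unpublished manuscript*

*Abstract*: We estimate a distribution function at a point from a stream of observations with Laplace errors, whose known scale may change from one observation to the next. We determine the minimax mean squared error, up to constants, for every sequence of scales and every sample size. Precise and imprecise observations reinforce each other: $m$ exact and $n$ contaminated observations give a risk of order $m^{-3/4}n^{-1/4}$, which can be polynomially smaller than the risk of either sample, and we find the sharp constant. The stochastic approximation algorithm cannot keep up with this rate. For a Lipschitz density and a stream of length $N$, its best stepsize and bandwidth lose a worst-case factor of exact order $N^{3/19}$. Running $d$ copies on separate frequency bands reduces the factor to $N^{3/(16d+3)}$, and no linear recursion with bounded expectation that stores $d$ numbers does better. For a linear recursion to be rate optimal at all times, it is necessary and sufficient to store order $\log N$ numbers.

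## 1 Introduction

Suppose that we observe, one at a time,
$$Y_k=X_k+\sigma_k\varepsilon_k,\qquad k=1,2,\dots\tag{1}$$
The $X_k$ are independent, with unknown distribution function $F$ and density $f$. The $\varepsilon_k$ have the Laplace density $e^{-|z|}/2$ and are independent of each other and of the $X_k$. The scale $\sigma_k\ge0$ is known when $Y_k$ arrives. It changes, for example, when data are collected with several instruments, or when respondents add different amounts of noise to protect their privacy. We want an estimate of $F(x)$ at all times, at a given point $x$.

Let $K$ be a kernel and $\mathcal K(z)=\int_{-\infty}^zK$. The deconvoluting version of $\mathcal K$, for the scale $\sigma$ and the bandwidth $1/u$, is
$$\mathcal K_{\sigma,u}(z)=\mathcal K(uz)-\sigma^2u^2K'(uz).\tag{2}$$
For a constant scale, Slaoui (2016), following Mokkadem et al. (2009), studied the Robbins–Monro algorithm
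$$F_n(x)=(1-\gamma_n)F_{n-1}(x)+\gamma_n\,\mathcal K_{\sigma_n,1/h_n}(x-Y_n)\tag{3}$$
with the normal kernel. With $\gamma_n=1/n$ and $h_n$ of order $n^{-1/7}$, its weighted integrated risk has order $n^{-4/7}$. The leading constant is about nine per cent above that of the nonrecursive estimator.

Algorithm (3) gives every observation its own weight and its own bandwidth, so it seems well suited to a varying scale. We ask whether this is so. *Can the stepsize and the bandwidth be selected so that the price of recursion stays bounded when the noise level changes? If not, how much must be stored?*

For identically distributed errors, minimax rates for $F(x)$ were studied by Fan (1991), Hall & Lahiri (2008) and Dattner et al. (2011). For heteroscedastic errors, Delaigle & Meister (2008) constructed a rate optimal density estimator with frequency-dependent weights. Their rate is determined by the information in the sample at one frequency, so that pooling two samples does not improve on the rate of the better one. Wang et al. (2010) adapted this estimator to distribution functions, and Thuy & Phuong (2023) obtained minimax rates when the errors are all ordinary smooth or all supersmooth. Bickel & Ritov (1993) treated efficient estimation from direct and indirect samples of comparable sizes. The constant-factor price of recursion for density estimators was studied by Hall & Patil (1994), and the memory needed to estimate a whole curve in one pass by Quan & Lin (2022). To our knowledge, neither the minimax risk for an arbitrary sequence of scales in (1) nor the price of recursion in this model was known.

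We determine both. For a distribution function, all frequencies contribute to the risk, and different frequencies may be best estimated from different observations. This makes pooling useful. It also defeats (3), whose stepsize cannot depend on the frequency. Our remedy is to run one copy of (3) on each of several frequency bands. The telescoping sum that we use is borrowed from multilevel Monte Carlo (Giles, 2008; Giles et al., 2015), although here no observation is measured at two levels. Our lower bound on storage is a rank argument. Such arguments are standard for the exact computation of linear transforms (see Andersson & Yehudayoff, 2025); here the rank has to be deduced from bounds on the statistical risk.

Section 2 contains the main results and Section 3 applies them to two designs. Section 4 concludes, and Section 5 gives the proofs.

## 2 Assumptions and main results

We work with the following classes of distributions.

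**Definition 1.** Let $s\ge1$, $L>0$ and $\nu=\lceil s\rceil-1$. The class $\mathcal F(s,L)$ consists of the distribution functions $F$ that have a density $f\le L$ and satisfy $|F^{(\nu)}(y)-F^{(\nu)}(z)|\le L|y-z|^{s-\nu}$ for all $y,z$.

Our assumptions are as follows.

- **(A1)** The observations follow (1), where $(\sigma_k)$ is an arbitrary nonrandom sequence in $[0,\infty)$.
- **(A2)** $F\in\mathcal F=\mathcal F(s,L)$.
- **(A3)** $K$ has Fourier transform $\phi(t)=\exp(-t^{2r}/2)$, with $r=\lceil s/2\rceil$.

**Remark 1.** For $s=2$, the density is bounded and Lipschitz and $K$ is the normal kernel. This is the setting of Slaoui (2016).

Unless stated otherwise, the positive constants $c$ and $C$, and those implied by $\asymp$, depend only on $s$ and $L$. We put
$$\lambda_k=\frac{\sigma_k^4}{\max(1,\sigma_k)},\qquad J_n(t)=\sum_{k=1}^n\frac1{1+\lambda_kt^4},\qquad R_n=\int_1^\infty\frac{dt}{t^{2s+1}+t^2J_n(t)},\tag{4}$$
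$$\operatorname{Risk}[\widehat F]=\sup_{F\in\mathcal F}\mathbb E_F\big[(\widehat F-F(x))^2\big].$$
One may read $J_n(t)$ as the effective sample size at frequency $t$. Since $J_n\le n$, we have $R_n\ge c/n$.

To define the estimator, fix $q\ge2$ and $d\in\{1,2,\dots,\infty\}$, and let $a_i=q^i$. For each $0\le i<d$ we keep one number $S_{i,k}$, called a register, which is responsible for the frequencies between $a_i$ and $a_{i+1}$. Starting from $W_{i,0}=a_i^{2s}$, we select the inverse bandwidth $u_{i,k}$ and the stepsize $\gamma_{i,k}$ by
$$u_{i,k}=\min\big(a_{i+1},W_{i,k-1}^{1/(2s)}\big),\quad w_{i,k}=\frac{\mathbf 1\{k\ge a_i\}}{a_i^{-1}+\lambda_ku_{i,k}^3},\quad W_{i,k}=W_{i,k-1}+w_{i,k},\quad\gamma_{i,k}=\frac{w_{i,k}}{W_{i,k}}.\tag{5}$$
These quantities depend only on $\sigma_1,\dots,\sigma_k$ and can be updated online. We then set
$$Z_{i,k}=\mathcal K_{\sigma_k,u_{i,k}}(x-Y_k)-\mathbf 1\{i\ge1\}\,\mathcal K_{\sigma_k,a_i}(x-Y_k),$$
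$$S_{i,0}=0,\qquad S_{i,k}=(1-\gamma_{i,k})S_{i,k-1}+\gamma_{i,k}Z_{i,k},\qquad F_n^{q,d}(x)=\sum_{0\le i<d}S_{i,n}.\tag{6}$$
For $d=1$ this is algorithm (3). Register $i$ stays at zero until time $a_i$, so at most $1+\log_qn$ registers are in use at time $n$, even when $d=\infty$.

The following proposition bounds the risk of this estimator.

**Proposition 1 (Risk of $F_n^{q,d}$).** *Under (A1)–(A3), for all $n\ge1$,*
$$\operatorname{Risk}[F_n^{q,d}(x)]\le C\big(q^{3/4}R_n+q^{-2sd}\big).$$
*Moreover, $|\mathbb E F_n^{q,d}(x)|\le2\|K\|_1$ whatever the law of $X_1$.*

The selection rule (5) does not depend on $x$. The same bound therefore holds for the mean integrated squared error weighted by any probability density.

Our first theorem identifies $R_n$ as the minimax risk.

**Theorem 1 (Minimax risk for every sequence of scales).** *Under (A1)–(A3), for all $n\ge1$,*
$$cR_n\le\inf_{\widehat F}\operatorname{Risk}[\widehat F]\le\operatorname{Risk}[F_n^{2,\infty}(x)]\le CR_n,$$
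*where the infimum is over all estimators based on $Y_1,\dots,Y_n$.*

Thus a single recursive estimator with $1+\log_2n$ registers is rate optimal at all times, without knowledge of the future scales or of the length of the stream. To see what can be done with fewer registers, we introduce a wide class of competitors.

**Definition 2.** A *linear recursion with $d$ registers* is a sequence of estimators
$$S_n=\Gamma_nS_{n-1}+G_n(Y_n)\in\mathbb R^d,\qquad\widehat F_n=\xi_n^\top S_n+\xi_n^0.$$
Here $S_0$, the matrices $\Gamma_n$, the vectors $\xi_n$ and the numbers $\xi_n^0$ are nonrandom, and the functions $G_n:\mathbb R\to\mathbb R^d$ are bounded and measurable. All of them may depend on $s$, $L$, $x$ and the whole sequence of scales, including its future. The recursion is *$B$-stable* if $|\mathbb E\widehat F_n|\le B$ for all $n$, whatever the law of $X_1$.

Algorithm (3) with the normal kernel, any bandwidths, and $F_0(x),\gamma_n\in[0,1]$ is $1$-stable. The estimator (6) is $2\|K\|_1$-stable.

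**Theorem 2 (The price of recursion).** *Let (A1)–(A3) hold, and let $N,d\ge1$ be integers.*

1. *Let $q=\max(2,N^{4/(8sd+3)})$. For every sequence of scales,*
$$\max_{n\le N}\frac{\operatorname{Risk}[F_n^{q,d}(x)]}{R_n}\le C\,N^{3/(8sd+3)}.$$

2. *For every $B$ there is a sequence of scales in $[0,1]$ for which every $B$-stable linear recursion with $d$ registers satisfies*
$$\max_{n\le N}\frac{\operatorname{Risk}[\widehat F_n]}{R_n}\ge c_B\,N^{3/(8sd+3)},$$
*where $c_B>0$ depends only on $s$, $L$ and $B$.*

3. *There is a sequence of scales in $[0,1]$ for which every linear recursion with $d$ registers, stable or not, satisfies*
$$\max_{n\le N}\frac{\operatorname{Risk}[\widehat F_n]}{R_n}\ge c\,N^{3/((8s+4)d+2)}.$$

The constants do not depend on $d$ or $N$. The theorem therefore answers both of our questions.

**Corollary 1.** *For $s=2$, the best selection of stepsizes in $[0,1]$ and of bandwidths in (3) loses a factor of exact order $N^{3/19}$ against the minimax risk, in the worst case over sequences of scales and times $n\le N$. For every $s\ge1$, order $\log N$ registers are necessary and sufficient for a linear recursion to keep this factor bounded.*

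**Remark 2.** The exponent has a simple explanation. A register gives an observation the same weight throughout its band, which costs a factor $q^{3/4}$. The frequencies beyond the last band cost a factor $Nq^{-2sd}$. The two costs balance at $N^{3/(8sd+3)}$. Some restriction such as linearity is needed in the lower bounds, because one real number can encode a finely discretized sample.

## 3 Applications

We now evaluate $R_n$ for two designs. We write $\ell_\sigma$ for the density of $\sigma\varepsilon_1$, with $\ell_0$ the Dirac mass.

### 3.1 Exact and contaminated observations

**Corollary 2.** *If $\sigma_k=\sigma\le1$ for all $k$, the minimax risk has order*
$$n^{-1}+(\sigma^4/n)^{2s/(2s+3)}.\tag{7}$$
*With $m\ge1$ exact observations and $n\ge m$ observations of scale $1$, it has order*
$$\min\big\{m^{-3/4}n^{-1/4},\ n^{-2s/(2s+3)}\big\}.\tag{8}$$

For example, take $s=2$ and $m\asymp n^{4/7}$. Each sample alone gives the risk $n^{-16/28}$, while together they give $n^{-19/28}$.

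When the first term in (8) is the smaller one, we can also find the constant. Let $X_1,\dots,X_m$ be the exact observations and let $Y_1,\dots,Y_n$ be an independent sample with a fixed scale $\sigma>0$. In this subsection only, $K$ is the kernel of Silverman (1984), whose Fourier transform is $1/(1+t^4)$. Put
$$\widetilde F_u=\frac1n\sum_{k=1}^n\mathcal K_{\sigma,u}(x-Y_k)+\frac1m\sum_{j=1}^m\big[\mathbf 1\{X_j\le x\}-\mathcal K(u(x-X_j))\big].$$
The second sum estimates the bias of the first, so $\widetilde F_u$ is unbiased for every $F$ and every $u$.

Let $F_0\in\mathcal F(s,L/2)$ have a density $f_0$ that is continuous and positive at $x$. Let $g_0=f_0*\ell_\sigma$ and $\mathcal F_\delta=\{F\in\mathcal F:\|f-f_0\|_\infty\le\delta\}$, and set
$$u^*=\frac1\sigma\left(\frac{n\,f_0(x)}{m\,g_0(x)}\right)^{1/4},\qquad v=\frac{\sigma\,f_0(x)^{3/4}g_0(x)^{1/4}}{2\sqrt2\;m^{3/4}n^{1/4}}.$$

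**Theorem 3 (Sharp constant).** *Let $m\to\infty$, $n/m\to\infty$ and $n=o(m^{(2s+3)/(2s-1)})$.*

1. *We have*
$$\lim_{\delta\to0}\liminf_{m\to\infty}\ \inf_{\widehat F}\sup_{F\in\mathcal F_\delta}\frac{\mathbb E_F(\widehat F-F(x))^2}{v}=\lim_{\delta\to0}\limsup_{m\to\infty}\sup_{F\in\mathcal F_\delta}\frac{\mathbb E_F(\widetilde F_{u^*}-F(x))^2}{v}=1.$$

2. *If $u$ is independent of the two samples and $u/u^*\to1$ in probability, then under $F_0$,*
$$v^{-1/2}\big(\widetilde F_u-F_0(x)\big)\xrightarrow{\ \mathcal D\ }\mathcal N(0,1).$$

Bandwidth selection is therefore simpler here than with one noise level. The optimal bandwidth $1/u^*$ involves no derivative of the density. The quantities $f_0(x)$ and $g_0(x)=\mathbb E\,\ell_\sigma(x-X_1)$ can be estimated consistently from $o(m)$ exact observations that are set aside. Part 2 then gives a plug-in estimator and confidence intervals that need no bias correction.

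### 3.2 Choice of the instruments

Suppose that an observation of scale $\sigma\in(0,1]$ costs $\sigma^{-\kappa}$, where $0<\kappa<4$. The scales are chosen in advance, subject to a total budget $M$. In this subsection the constants may also depend on $\kappa$.

**Corollary 3.** *As $M\to\infty$, the minimax risk of the best design has order*
$$M^{-1}\quad(\kappa<1),\qquad M^{-1}\log^2M\quad(\kappa=1),\qquad M^{-2s/(2s+\kappa-1)}\quad(\kappa>1).$$
*Every design with a single scale has minimax risk at least $cM^{-8s/(8s+3\kappa)}$, which is polynomially larger.*

These three regimes parallel those of Giles (2008). They show that varying the noise level can be worthwhile even when one is free to keep it constant.

## 4 Conclusion

We have determined the minimax risk for a distribution function under Laplace errors of arbitrary known scales, and given stepsizes and bandwidths that attain it recursively. With a constant scale, recursion costs a constant factor. With a varying scale, it costs $N^{3/(8sd+3)}$ for a stable linear recursion with $d$ registers.

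Our selection rule uses the smoothness $s$, and we have not studied adaptation to it. For recursions that are not stable, Theorem 2 places the best exponent between $3/((8s+4)d+2)$ and $3/(8sd+3)$, and we do not know its exact value.

## 5 Technical proofs

By translation we may take $x=0$. We use the following two lemmas, and then prove the results in the order in which they were stated.

**Lemma 1.** *If $g\in C^2$ is bounded together with $g'$ and $g''$, then $(g-\sigma^2g'')*\ell_\sigma=g$. In particular,*
$$\mathbb E\,\mathcal K_{\sigma_k,u}(-Y_k)=\mathbb E\,\mathcal K(-uX_k)=:F^u$$
*for every law of $X_k$. Under (A2) and (A3), $|F^u-F(0)|\le Cu^{-s}$.*

*Proof.* The first identity follows from two integrations by parts, and the second by taking $g=\mathcal K(u\,\cdot)$. Next, $F^u=\int K(z)F(-z/u)\,dz$. Under (A3), $K$ is a Schwartz function whose moments of orders $1,\dots,2r-1$ vanish, and $\nu\le2r-1$. Taylor's formula gives the bound. ∎

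For the lower bounds in Theorems 1 and 2, let $F_0$ be a centred normal law whose variance is so large that $F_0\in\mathcal F(s,L/2)$. Its density satisfies $f_0\ge c$ on $[-1,1]$. Fix a smooth function $\Psi$ supported in $[-1,1]$ with $\Psi(0)=1$ and $\int\Psi=0$. Put
$$p_t(y)=t\Psi'(ty),\qquad\chi_k^2(p)=\int\frac{(p*\ell_{\sigma_k})^2}{f_0*\ell_{\sigma_k}}.$$

**Lemma 2.** *There is $\eta>0$, depending only on $s$ and $L$, with the following property. Let $t_j\ge1$ be finitely many numbers with $t_{j+1}\ge2t_j$, and let $p=\sum_j\theta_jp_{t_j}$.*

1. *If $\sum_j|\theta_j|t_j^s\le\eta$, then $F_0+\sum_j\theta_j\Psi(t_j\,\cdot)$ belongs to $\mathcal F$ and has density $f_0+p$.*
2. *For all real $\theta_j$ and all $k$, $\ \chi_k^2(p)\le C\sum_j\theta_j^2\,t_j/(1+\lambda_kt_j^4)$.*

*Proof.* The function $p$ is supported in $[-1,1]$ and has integral zero. Both $\|p_t\|_\infty$ and the Hölder constant of $\Psi(t\,\cdot)$ are at most $Ct^s$. This proves Part 1.

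For Part 2, write $\sigma=\sigma_k$, $P=p*\ell_\sigma$ and $g=f_0*\ell_\sigma$. We first show that
$$\chi_k^2(p)\le C\max(1,\sigma)\,\|P\|_2^2.\tag{9}$$
This is clear for $\sigma=0$, so let $\sigma>0$. For $|y|\le1$,
$$g(y)\ge c\,\mathbb P(0\le\sigma\varepsilon_1\le1)\ge c/\max(1,\sigma).$$
For $y>1$ we have $\ell_\sigma(y-z)\ge e^{-(y-1)/\sigma}\ell_\sigma(1-z)$, with equality when $z\le1$. Hence $g(y)\ge e^{-(y-1)/\sigma}g(1)$ and $P(y)=e^{-(y-1)/\sigma}P(1)$. It follows that
$$\int_1^\infty\frac{P^2}g\le\frac{\sigma P(1)^2}{g(1)}=\frac2{g(1)}\int_1^\infty P^2.$$
The left tail is treated in the same way, and (9) follows.

Let $\varphi$ be the Fourier transform of $\Psi'$. It decays rapidly, and it is $O(t^2)$ at the origin because $\int\Psi=0$. Put $\omega(t)=\min(|t|,|t|^{-1})^{1/2}$ and $\Phi=|\varphi|^2/\omega$. Then $\int(1+t^{-4})\Phi(t)\,dt<\infty$ and $\sum_j\omega(t/t_j)\le C$. The Cauchy–Schwarz inequality gives
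$$\Big|\sum_j\theta_j\varphi(t/t_j)\Big|^2\le C\sum_j\theta_j^2\,\Phi(t/t_j).$$
By (9) and Plancherel's identity,
$$\chi_k^2(p)\le C\sum_j\theta_j^2\,t_j\int\frac{\max(1,\sigma)\,\Phi(t)}{(1+\sigma^2t_j^2t^2)^2}\,dt.$$
The last integral is at most $C/(\lambda_kt_j^4)$. It is also at most $C$ if $\sigma\le1$, while $\lambda_kt_j^4\ge1$ if $\sigma>1$. In both cases it is at most $C/(1+\lambda_kt_j^4)$. ∎

### 5.1 Proof of Proposition 1

From (5) and (6),
$$S_{i,n}=\frac1{W_{i,n}}\sum_{k=1}^nw_{i,k}Z_{i,k},\qquad a_i\le u_{i,k}\le a_{i+1},\qquad w_{i,k}\le a_i\le W_{i,k-1}.$$
Put $V=\sum_i1/W_{i,n}$. We bound the variance and the squared bias in terms of $V$, and then compare $V$ with $R_n$.

*Variance.* Fix $k$. The density of $Y_k$ is at most $\min(L,1/(2\sigma_k))\le C/\max(1,\sigma_k)$. By (2), therefore, $\mathbb EZ_{0,k}^2\le C(1+\lambda_ku_{0,k}^3)$.

For $i\ge1$, let $\Delta_i(t)=\phi(t/u_{i,k})-\phi(t/a_i)$. Since $\phi$ decreases in $|t|$, we have $\Delta_i\ge0$ and $\sum_i\Delta_i\le1$. As a function of $Y_k$, a finite sum $\sum_{i\ge1}\alpha_iZ_{i,k}$ has a Fourier transform of modulus
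$$|t|^{-1}(1+\sigma_k^2t^2)\Big|\sum_{i\ge1}\alpha_i\Delta_i(t)\Big|.$$
Plancherel's identity and the inequality $(\sum\alpha_i\Delta_i)^2\le\sum\alpha_i^2\Delta_i$ give
$$\mathbb E\Big(\sum_{i\ge1}\alpha_iZ_{i,k}\Big)^2\le C\sum_{i\ge1}\alpha_i^2\int(t^{-2}+\lambda_kt^2)\Delta_i(t)\,dt\le C\sum_{i\ge1}\alpha_i^2\big(a_i^{-1}+\lambda_ku_{i,k}^3\big).$$
In the last step we used $\Delta_i\le1-\phi(t/a_i)$ for the first term and $\Delta_i\le\phi(t/u_{i,k})$ for the second. We now take $\alpha_i=w_{i,k}/W_{i,n}$, add the term $i=0$, and sum over $k$:
$$\operatorname{Var}F_n^{q,d}(0)\le C\sum_i\sum_k\frac{w_{i,k}}{W_{i,n}^2}\le CV.\tag{10}$$

*Bias.* Let $\mu_0=F^{a_1}$, and let $\mu_i=F^{a_{i+1}}-F^{a_i}$ for $i\ge1$. By Lemma 1, $|\mu_i|\le Ca_i^{-s}$ and $|\sum_{i<d}\mu_i-F(0)|\le Cq^{-sd}$. Moreover,
$$b_i:=\mathbb ES_{i,n}-\mu_i=\frac1{W_{i,n}}\Big[-a_i^{2s}\mu_i+\sum_{k=1}^nw_{i,k}\big(F^{u_{i,k}}-F^{a_{i+1}}\big)\Big].$$
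Only the indices $k\le n$ with $W_{i,k-1}<a_{i+1}^{2s}$ contribute to the sum. They form an initial segment $k\le k^*$. Since $W_{i,k}\le2W_{i,k-1}$, the term of index $k$ is at most
$$C\,w_{i,k}W_{i,k-1}^{-1/2}\le C\big(W_{i,k}^{1/2}-W_{i,k-1}^{1/2}\big)$$
in absolute value. Hence the bracket is at most $CW_{i,k^*}^{1/2}\le C\min(W_{i,n}^{1/2},a_{i+1}^s)$. As $W_{i,n}\ge\max(a_i^{2s},1/V)$, we obtain
$$|b_i|\le C\min\big(a_{i+1}^sV,\ V^{1/2},\ a_i^{-s}\big).$$
We use the first bound when $a_{i+1}^s\le V^{-1/2}$ and the third when $a_i^s\ge V^{-1/2}$. Each gives a geometric series with sum at most $CV^{1/2}$. At most one index remains, and for it we use the second bound. Therefore
$$|\mathbb EF_n^{q,d}(0)-F(0)|\le C\big(V^{1/2}+q^{-sd}\big).\tag{11}$$

*Comparison of $V$ and $R_n$.* Let
$$\bar u_i=\min\big(a_{i+1},W_{i,n}^{1/(2s)}\big),\qquad\tau_i=(a_i\bar u_i^3)^{1/4}.$$
Then $a_i\le\tau_i\le\min(\bar u_i,q^{3/4}a_i)$. For $a_i\le k\le n$ we have $u_{i,k}\le\bar u_i$, so $w_{i,k}\ge a_i/(1+\lambda_k\tau_i^4)$. The same expression summed over $k<a_i$ is at most $a_i^2\le W_{i,0}$. It follows that
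$$W_{i,n}\ge a_iJ_n(\tau_i)\ge q^{-3/4}\tau_iJ_n(\tau_i).$$
Also $W_{i,n}\ge\bar u_i^{2s}\ge\tau_i^{2s}$. Since $J_n$ is nonincreasing,
$$\frac1{W_{i,n}}\le\frac{2q^{3/4}}{\tau_i^{2s}+\tau_iJ_n(\tau_i)}\le Cq^{3/4}\int_{\tau_i}^{2\tau_i}\frac{dt}{t^{2s+1}+t^2J_n(t)}.$$
The intervals $[\tau_i,2\tau_i)\subset[a_i,a_{i+2})$ cover each point at most twice. Thus $V\le Cq^{3/4}R_n$, which with (10) and (11) proves the risk bound.

*Stability.* By Lemma 1, for any law of $X_1$, $\mathbb EF_n^{q,d}(0)=\mathbb E\Lambda(-X_1)$, where
$$\Lambda(z)=\sum_i\sum_k\frac{w_{i,k}}{W_{i,n}}\big[\mathcal K(u_{i,k}z)-\mathbf 1\{i\ge1\}\mathcal K(a_iz)\big].$$
For each $i$ the weights sum to at most one. The bracket is bounded by $\|K\|_1$ for $i=0$. For $i\ge1$ it is bounded by the integral of $|K|$ between $a_iz$ and $a_{i+1}z$, and these intervals do not overlap. Hence $|\Lambda|\le2\|K\|_1$. ∎

### 5.2 Proof of Theorem 1

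The upper bound is Proposition 1 with $q=2$ and $d=\infty$. For the lower bound we perturb $F_0$ at all the relevant frequencies at once. For $j\ge0$, put
$$\beta_j=2^{-j(2s-1)}J_n(2^j),\qquad v_j=\frac1{4^{js}+2^jJ_n(2^j)}=\frac{4^{-js}}{1+\beta_j}.$$
Let $j^*$ be the first $j$ with $\beta_j\le1$, and let $U=\sum_{j\le j^*}v_j$. Since $\beta_j\ge2\beta_{j+1}$,
$$\sum_{j\le j^*}4^{js}v_j\le3,\qquad\sum_{j>j^*}v_j\le\tfrac13\,4^{-j^*s}\le v_{j^*}.$$
On $[2^j,2^{j+1}]$ we have $J_n(t)\ge J_n(2^j)/16$. Hence $R_n\le16\sum_jv_j\le32U$.

Take $t_j=2^j$ and $\theta_j=\epsilon v_jU^{-1/2}$ for $j\le j^*$. By the Cauchy–Schwarz inequality, $\sum\theta_j2^{js}\le\sqrt3\,\epsilon$. For a small constant $\epsilon$, Lemma 2 shows that $F_1=F_0+\sum\theta_j\Psi(2^j\,\cdot)$ belongs to $\mathcal F$, and that
$$\sum_{k\le n}\chi_k^2(p)\le C\sum_{j\le j^*}\theta_j^2\,2^jJ_n(2^j)\le C\epsilon^2\le\log2.$$
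The chi-squared divergence between the laws of the sample under $F_1$ and $F_0$ is then $\prod_k(1+\chi_k^2(p))-1\le1$.

Let an estimator have risk $e^2$. Its expectations under $F_1$ and $F_0$ differ by at most $(\operatorname{Var}_{F_0}\widehat F)^{1/2}\le e$, and each of its two biases is at most $e$. Therefore
$$\epsilon U^{1/2}=F_1(0)-F_0(0)\le3e,$$
and $e^2\ge cR_n$. ∎

### 5.3 Proof of Theorem 2

Part 1 follows from Proposition 1, because
$$q^{3/4}\le2N^{3/(8sd+3)},\qquad q^{-2sd}\le N^{3/(8sd+3)}/N,\qquad R_n\ge c/N.$$

For Parts 2 and 3, the stream begins with $m$ exact observations and continues with $d$ blocks of contaminated ones. We show that a good estimator must use the exact observations in $d+1$ linearly independent ways.

*The stream.* Let $A\ge2$ be a large constant and let $\rho\ge1$; both are specified below. No constant $C$ in this proof depends on $A$, $\rho$, $d$ or $N$. Put
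$$q=A^3\rho^{4/3},\qquad t_i=q^i\ \ (0\le i\le d),\qquad T_0=1,\qquad T_i=A^2\rho\,q^{i-1}\ \ (1\le i\le d).$$
Thus $t_i/T_i=A\rho^{1/3}$ and $T_i\ge2T_{i-1}$ for $i\ge1$. We take
$$m=\lceil A^2\rho\,t_d^{2s}/T_d\rceil\ \text{ in Part 2},\qquad m=\lceil A^2\rho\,t_d^{2s}\rceil\ \text{ in Part 3}.$$
Block $0$ consists of $m$ exact observations. For $i\ge1$, block $i$ consists of $\lceil mT_i\rceil$ observations with $\sigma_k^4=T_i^{-3}$. Block $i$ ends at a time $N_i\le4mT_i$.

We have $J_{N_i}(t)\ge m$. For $i\ge1$ we also have $J_{N_i}(t)\ge mT_i/(1+t^4T_i^{-3})$. Using the first bound for $t\ge T_i$ and the second for $t<T_i$, we get $R_{N_i}\le3/(mT_i)$.

Suppose, for a contradiction, that a linear recursion with $d$ registers, $B$-stable in Part 2, satisfies $\operatorname{Risk}[\widehat F_{N_i}]\le\rho R_{N_i}$ for all $0\le i\le d$. Then
$$\operatorname{Risk}[\widehat F_{N_i}]\le e_i^2:=\frac{3\rho}{mT_i}.\tag{12}$$

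*A matrix of rank at most $d$.* Up to an additive constant,
$$\widehat F_{N_i}=\sum_{k\le N_i}g_{i,k}(Y_k),\qquad g_{i,k}=\xi_{N_i}^\top\Gamma_{N_i}\cdots\Gamma_{k+1}G_k.$$
For $0\le i,j\le d$, define
$$D_{ij}=\sum_{k\le N_i}\int g_{i,k}\,(p_{t_j}*\ell_{\sigma_k}),\qquad D_{ij}^0=\sum_{k\le m}\int g_{i,k}\,p_{t_j}.$$
The second quantity is the contribution of block $0$ to the first. It factorizes as
$$D_{ij}^0=\big(\xi_{N_i}^\top\Gamma_{N_i}\cdots\Gamma_{m+1}\big)\Big(\sum_{k\le m}\Gamma_m\cdots\Gamma_{k+1}\int G_k\,p_{t_j}\Big).$$
Hence the $(d+1)\times(d+1)$ matrix $D^0$ has rank at most $d$.

*Bounds on the entries.* Each $p_t*\ell_{\sigma_k}$ has integral zero, and $\sum_k\operatorname{Var}_{F_0}g_{i,k}(Y_k)\le e_i^2$ by (12). The Cauchy–Schwarz inequality and Lemma 2 therefore give, for every $I\subset\{1,\dots,N_i\}$ and $t\ge1$,
$$\Big|\sum_{k\in I}\int g_{i,k}\,(p_t*\ell_{\sigma_k})\Big|^2\le Ce_i^2\sum_{k\in I}\frac t{1+\lambda_kt^4}.\tag{13}$$
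Taking for $I$ the block $0$, we find
$$|D_{ij}^0|^2\le C\rho\,t_j/T_i=CA^{-2}q^{-(i-j-1)}\qquad(j<i).\tag{14}$$
Taking for $I$ the blocks $1,\dots,i$, we find
$$|D_{ij}-D_{ij}^0|^2\le Ce_i^2\sum_{l=1}^i\frac{mT_l^4}{t_j^3}\le\frac{C\rho T_i^3}{t_j^3}\le CA^{-3}\qquad(j\ge i\ge1).\tag{15}$$
For $i=0$ this difference is zero.

Next, let $\theta=\eta t_j^{-s}$. Replacing $F_0$ by $F_0+\theta\Psi(t_j\,\cdot)\in\mathcal F$ changes $F(0)$ by $\theta$ and changes $\mathbb E\widehat F_{N_i}$ by $\theta D_{ij}$. Both biases are at most $e_i$, so
$$|D_{ij}-1|^2\le\frac{4e_i^2}{\theta^2}\le\frac{C\rho\,t_j^{2s}}{mT_i}.\tag{16}$$

In Part 3, the choice of $m$ makes the right side of (16) at most $CA^{-2}$ for all $i$ and $j$. In Part 2 the same is true for $j=i$, because $t_i^{2s}/T_i$ is nondecreasing in $i$.

For $j>i$ in Part 2 we use stability. Let $\Lambda_i(y)$ be the expectation of $\widehat F_{N_i}$ when the law of $X_1$ is the point mass at $y$. Then $|\Lambda_i|\le B$ and $D_{ij}=\int\Lambda_i\,p_{t_j}$. Hence $|D_{ij}|\le B\|\Psi'\|_1$.

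Combining these bounds with (15), we obtain in both parts, for $A$ large enough,
$$|D_{ii}^0-1|\le\tfrac14,\qquad|D_{ij}^0|\le B'\quad(j>i).\tag{17}$$
Here $B'=B\|\Psi'\|_1+1$ in Part 2, and $B'=2$ in Part 3.

*The contradiction.* Let $\delta=1/(4B'+1)$. The matrix with entries $\delta^{j-i}D_{ij}^0$ is similar to $D^0$. We sum the absolute values of its off-diagonal entries in any row.

By (17), the entries to the right of the diagonal contribute at most $B'\delta/(1-\delta)=1/4$. By (14), those to the left contribute at most
$$\frac CA\sum_{l\ge1}\delta^{-l}q^{-(l-1)/2}.$$
Since $q\ge A^3$, this is at most $1/4$ for a large enough $A$, depending only on $s$, $L$ and $B'$. We fix such an $A$.

The diagonal entries are at least $3/4$. The matrix is thus strictly diagonally dominant, and has rank $d+1$. This is a contradiction. We conclude that $\operatorname{Risk}[\widehat F_{N_i}]>\rho R_{N_i}$ for some $i\le d$.

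*Choice of $\rho$.* The bound $N_d\le4mT_d$ gives
$$N_d\le8A^{2+6sd}\rho^{(8sd+3)/3}\ \text{ in Part 2},\qquad N_d\le8A^{1+(6s+3)d}\rho^{((8s+4)d+2)/3}\ \text{ in Part 3}.$$
Choose $\rho$ so that the right side equals $N$, and extend the stream arbitrarily after time $N_d$. Then, respectively,
$$\rho\ge\frac{N^{3/(8sd+3)}}{8A^3},\qquad\rho\ge\frac{N^{3/((8s+4)d+2)}}{8A^3}.$$
If $\rho\ge1$, the argument above applies. If $\rho<1$, Theorem 1 already bounds the ratio below by $c\ge c\rho$, for any stream. ∎

Corollary 1 follows. Its first assertion is the case $s=2$, $d=1$ of Parts 1 and 2, and its second follows from Parts 1 and 3.

### 5.4 Proof of Corollary 2

We apply Theorem 1. For a constant scale, the integrand in (4) is of order
$$\min(t^{-2s-1},\,n^{-1}t^{-2})+\min(t^{-2s-1},\,\sigma^4t^2/n).$$
Integrating the two terms gives (7).

With two samples, the integrand is of order $\min(t^{-2s-1},m^{-1}t^{-2},t^2/n)$. This minimum equals $t^2/n$ up to $\tau=\min((n/m)^{1/4},n^{1/(2s+3)})\ge1$. Beyond $\tau$, it lies between $(\tau^2/n)(\tau/t)^{2s+1}$ and $(\tau^2/n)(\tau/t)^2$. Its integral is therefore of order $\tau^3/n$, which is (8). ∎

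### 5.5 Proof of Theorem 3

Here $F_0$ and $K$ are as in Section 3.1, and constants may depend on $F_0$ and $\sigma$. The assumptions give $u^*\to\infty$ and $(u^*)^{2s-1}/m\to0$. Also
$$\frac{f_0(0)}{mu^*}=\frac{\sigma^4(u^*)^3g_0(0)}n=2\sqrt2\,v.\tag{18}$$

*Upper bound and limit law.* The estimator is unbiased by Lemma 1. Let $D(z)=\mathbf 1\{z\ge0\}-\mathcal K(z)$. Plancherel's identity gives
$$\|D\|_2^2=\frac1{2\pi}\int\frac{t^6\,dt}{(1+t^4)^2}=\frac3{8\sqrt2},\qquad\|K'\|_2^2=\frac1{2\pi}\int\frac{t^2\,dt}{(1+t^4)^2}=\frac1{8\sqrt2}.$$
With $g=f*\ell_\sigma$, a change of variables shows that, uniformly on $\mathcal F$ as $u\to\infty$,
$$\operatorname{Var}\widetilde F_u=\frac1{mu}\Big[\int D(z)^2f(-z/u)\,dz+O(u^{-1})\Big]+\frac{\sigma^4u^3}n\Big[\int K'(z)^2g(-z/u)\,dz+O(u^{-2})\Big].$$
On $\mathcal F_\delta$ we have $\|f-f_0\|_\infty\le\delta$ and $\|g-g_0\|_\infty\le\delta$. Both $f_0$ and $g_0$ are bounded and continuous at $0$. For nonrandom $u\sim u^*$, it follows from (18) that the variance is $v(1+O(\delta)+o(1))$ uniformly on $\mathcal F_\delta$, and $v(1+o(1))$ under $F_0$.

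The independent summands of $\widetilde F_u$ are bounded by $C/m+Cu^2/n=O(1/m)$. This is $o(v^{1/2})$, because $u/m\to0$. Lindeberg's theorem gives Part 2 for nonrandom $u$. For random $u$, condition on $u$ along subsequences on which $u/u^*\to1$ almost surely.

*Lower bound.* Let $u=u^*$, and let $H$ be smooth and compactly supported with $H'(0)=1$. Fix $A>0$, and consider
$$F_\theta=F_0+\theta H'(u\,\cdot),\qquad|\theta|\le Av^{1/2}.$$
Then $F_\theta(0)=F_0(0)+\theta$. Since $v^{1/2}u^s\to0$, all these functions belong to $\mathcal F_\delta$ for large $m$. The estimates below are uniform in $\theta$.

Put $G=u^{-1}H(u\,\cdot)$, so that $F_\theta$ has density $f_\theta=f_0+\theta G''$. The Fisher information in the exact sample is
$$m\int\frac{(G'')^2}{f_\theta}\sim\frac{mu\|H''\|_2^2}{f_0(0)}.$$
By Lemma 1, $G''*\ell_\sigma=\sigma^{-2}(G*\ell_\sigma-G)$. The density $g_\theta=f_\theta*\ell_\sigma$ converges uniformly to $g_0$. Moreover,
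$$g_\theta(y)\ge g_\theta(0)e^{-|y|/\sigma},\qquad|G*\ell_\sigma(y)|\le C_Hu^{-2}e^{-|y|/\sigma}.$$
Hence $\int(G*\ell_\sigma)^2/g_\theta=O(u^{-4})$, while $\int G^2/g_\theta\sim u^{-3}\|H\|_2^2/g_0(0)$. The information in the contaminated sample is thus equivalent to $n\|H\|_2^2/(\sigma^4u^3g_0(0))$. By (18), the total information is
$$I(\theta)\sim\frac{\|H''\|_2^2+\|H\|_2^2}{2\sqrt2\,v}.$$

By Plancherel's identity and the Cauchy–Schwarz inequality, the minimum of the numerator over the Sobolev space $W^{2,2}(\mathbb R)$, subject to $H'(0)=1$, is
$$\Big(\frac1{2\pi}\int\frac{t^2\,dt}{1+t^4}\Big)^{-1}=2\sqrt2.$$
Smooth compactly supported functions are dense in this space, so $H$ can be chosen to approach the minimum.

The van Trees inequality (Gill & Levit, 1995) states that, for a smooth prior vanishing at the endpoints of the parameter interval, the Bayes quadratic risk is at least the reciprocal of the prior mean of $I(\theta)$ plus the Fisher information of the prior. With the cosine-squared prior on $[-Av^{1/2},Av^{1/2}]$, every estimator has maximal risk at least
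$$\Big(\sup_\theta I(\theta)+\frac{\pi^2}{A^2v}\Big)^{-1}.$$
Letting $m\to\infty$, then $A\to\infty$, and finally optimizing over $H$ completes the proof. ∎

### 5.6 Proof of Corollary 3

Let $T=M^{1/(2s+\kappa-1)}$ and $Q=\int_1^Tt^{(\kappa-3)/2}\,dt$. The rate claimed for the best design is of order $Q^2/M$.

For any design within the budget, since $0<\kappa<4$,
$$\int_1^\infty t^{\kappa-1}J_n(t)\,dt\le\sum_k\sigma_k^{-\kappa}\int_0^\infty\frac{z^{\kappa-1}}{1+z^4}\,dz\le CM.$$
The Cauchy–Schwarz inequality then gives
$$Q^2\le R_n\int_1^Tt^{\kappa-3}\big(t^{2s+1}+t^2J_n(t)\big)\,dt\le CMR_n.$$

Conversely, for each $j\ge0$ with $2^j\le T$, take $n_j=\lfloor\epsilon\,2^{-j(\kappa+1)/2}M/Q\rfloor$ observations of scale $2^{-j}$. Since $\sum_j2^{j(\kappa-1)/2}\asymp Q$, the cost is at most $M$ for a small constant $\epsilon$. Also $\min_jn_j\to\infty$, because $Q\le\max(1,T^{(\kappa-1)/2})\log T$. On $[2^j,2^{j+1}]$ we have $J_n\ge n_j/17$. Hence
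$$R_n\le C\sum_j\frac{2^{-j}}{n_j}+CT^{-2s}\le\frac{CQ^2}M,$$
where we used $T^{-2s}=T^{\kappa-1}/M\le CQ^2/M$. Theorem 1 now gives the first assertion.

For a single scale, (7) implies $n\ge c/R_n$ and $\sigma^4\le CnR_n^{(2s+3)/(2s)}$. Therefore
$$M\ge n\sigma^{-\kappa}\ge c\,n^{1-\kappa/4}R_n^{-\kappa(2s+3)/(8s)}\ge c\,R_n^{-1-3\kappa/(8s)},$$
which is the second assertion. ∎
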